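\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Q{\mathbf{Q}}
\def\m{\mathbf{m}}
\def\M{\mathbf{M}}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\eps{\varepsilon}
\def\dif{\,\mathrm{d}}

\title{Sharp uniqueness classes and stability of the solution set of the impulse control quasi-variational inequality on $\R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bensoussan--Lions quasi-variational inequality on $\R^N$ is studied for a uniformly elliptic diffusion with bounded Lipschitz coefficients and a constant discount rate. Impulses lie in the non-negative orthant and carry a positive fixed cost and a non-decreasing, subadditive, coercive variable cost. Running costs satisfy $0\le f\le F(|x|)$ with $F$ non-decreasing and doubling. Let $G(z)$ be the largest value of $F$ that can be reached from the origin at variable cost $z$. It is shown that the non-negative continuous solution of polynomial growth is unique for every such $f$ if and only if $\int^\infty \mathrm{d}z/G(z)=\infty$ when $N\ge2$, and if and only if $\int^\infty \mathrm{d}z/\sqrt{zG(z)}=\infty$ when $N=1$. Uniqueness can fail for Brownian motion in $\R^4$ with a polynomial running cost. Moreover, the solutions for a given $f$ are exactly the limits of value functions of costs in the same class that agree with $f$ on larger and larger balls. Hence the solution set is compact and connected, and its extremal elements are stable in the weighted $L^2$ topology precisely when they coincide. The same integral test decides whether the associated optimal control problems always have solutions.
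\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVIs) were introduced by Bensoussan and Lions in order to describe impulse control \cite{B,BL2}. A diffusion may be displaced, at a price, in order to reduce a running cost $f$, and dynamic programming leads to
\begin{equation}\label{eq:intro}
\max\{Au-f,\;u-\Phi(u)\}=0,\qquad \Phi(u)(x)=k+\inf_{\xi\ge0}\big(c_0(\xi)+u(x+\xi)\big).
\end{equation}
If $k>0$ and $f\ge0$ is bounded, the solution is unique by the concavity argument of Laetsch \cite{L}, and iterated optimal stopping converges to it geometrically \cite{HJ}. On the whole space, however, natural running costs are unbounded. For costs of polynomial growth the classical theory provides a minimal and a maximal solution. The first is the value function, and the second is the function that the iteration computes.

This problem is one of the examples that led Alphonse, Hinterm\"uller and Rautenberg \cite{AHR} to study optimal control problems whose objective depends on both extremal solutions of a QVI. For subhomogeneous obstacle maps they proved that these solutions are stable under $L^\infty$ perturbations of $f$, and they obtained optimal controls under a compactness hypothesis in $L^\infty$. Christof and Wachsmuth \cite{CW} improved this to Lipschitz stability, again in $L^\infty$. Stability in the energy norm is proved in \cite{AHRW} under a local smallness condition, which makes the extremal solution isolated. A class of running costs defined by a growth bound is not compact in $L^\infty$, and these results leave three questions about \eqref{eq:intro} open. When do the extremal solutions differ? What are the solutions between them? Can they be optimally controlled?

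Sufficient conditions for uniqueness with unbounded data are available in related settings. Lipschitz running costs with impulses in all directions are treated in \cite{GW,DGW}. Seydel \cite{S} proves comparison under polynomial growth given a strict supersolution of faster growth, and Perninge \cite{P} does so, on a finite horizon, for impulses that do not move distant states outwards. In discrete time, Bertsekas \cite{Ber} identifies the smallest and the largest solution of Bellman's equation in a suitable class, and points out that a description of the full solution set is lacking. To the best of our knowledge, neither a necessary and sufficient growth condition nor a description of the solution set has been given for \eqref{eq:intro}.

We answer the three questions for uniformly elliptic diffusions with bounded Lipschitz coefficients, under the assumptions on the costs listed in section \ref{sec:prelim}. In particular, $k>0$ and $0\le f\le F(|x|)$ with $F$ non-decreasing and doubling. Put
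\[
G(z):=\max\{F(|\xi|):\xi\ge0,\ c_0(\xi)\le z\}.
\]
Theorem \ref{thm:main} states that the solution is unique for every such $f$ if and only if
\begin{equation}\label{eq:test}\tag{T}
\int_1^\infty\frac{\mathrm{d}z}{G(z)}=\infty\quad\text{if }N\ge2,
\qquad\qquad
\int_1^\infty\frac{\mathrm{d}z}{\sqrt{z\,G(z)}}=\infty\quad\text{if }N=1 .
\end{equation}
This plays the role for \eqref{eq:intro} that T\"acklind's condition \cite{Ta} plays for the heat equation. The test does not involve the diffusion, the discount rate or the fixed cost, but it does depend on the dimension: it has Osgood's form for $N\ge2$ and the Keller--Osserman form for $N=1$.

Whether or not \eqref{eq:test} holds, Theorem \ref{thm:set} shows that every solution is a limit of value functions, obtained by changing the running cost only far away. It follows that the solution set is a point or a continuum, and that each extremal solution is discontinuous in the weighted $L^2$ topology at every $f$ for which uniqueness fails. For the control problem of \cite{AHR}, posed over the whole class $0\le f\le F$, we obtain existence under \eqref{eq:test}, tracking objectives without a minimizer otherwise, and the exact relaxation of such objectives.

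Section \ref{sec:problem} fixes the setting, and section \ref{sec:example} gives an example of non-uniqueness with a polynomial running cost. Section \ref{sec:feedback} contains the estimates on which the rest is built. The solution set and its stability are the subject of section \ref{sec:stab}. Sufficiency and necessity of \eqref{eq:test} are proved in section \ref{sec:unique}, and section \ref{sec:control} combines these results and applies them to the control problem.

\subsection*{Notation}
The order on $\R^N$ and the parts $x^\pm$ are taken coordinatewise, and $e_i$ are the coordinate vectors. We set $|x|:=\sum_i|x_i|$ and $\ell(x):=\sum_ix_i$. Balls $B_\rho(x)$ refer to this norm, and $B_\rho:=B_\rho(0)$. For a fixed $\mu>0$ let $\omega(x):=\exp(-\mu(1+\sum_i x_i^2)^{1/2})$. As in \cite{AHR}, $H$ and $V$ are the spaces $L^2(\R^N)$ and $H^1(\R^N)$ formed with the measure $\omega^2\dif x$. By $\mathcal X$ we denote the continuous functions in $H^1_{\rm loc}(\R^N)$ of polynomial growth. Differential inequalities are meant in the weak sense unless stated otherwise. The letter $C$ denotes positive constants that may change from line to line.

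\section{The impulse control QVI and its optimal control}\label{sec:problem}

\subsection{Preliminaries}\label{sec:prelim}

The following assumptions are in force throughout.
\begin{itemize}
\item[-] $A=r-\cL$ with a constant $r>0$ and $\cL=\sum_{i,j}a_{ij}\partial_{ij}+b\cdot\nabla$. The coefficients are bounded and Lipschitz, and $a=(a_{ij})$ is symmetric and uniformly positive definite.
\item[-] An impulse $\xi\in\R^N_+$ costs $c(\xi)=k+c_0(\xi)$ with $k>0$. The function $c_0$ is continuous, non-decreasing and subadditive, with $c_0(0)=0$ and $c_0(\xi)\to\infty$ as $|\xi|\to\infty$.
\item[-] $F:[0,\infty)\to[1,\infty)$ is continuous, non-decreasing and doubling, i.e., $F(2t)\le CF(t)$.
\end{itemize}
We write $F(x)$ for $F(|x|)$. Doubling implies that $F$ grows polynomially and that $F(x+y)\le C(F(x)+F(y))$. The set of admissible running costs,
\[
U_F:=\{f\in H:0\le f\le F\},
\]
is convex and weakly compact in $H$. The distance that can be covered with the budget $z$ is
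\[
\lambda(z):=\max\{|\xi|:\xi\ge0,\ c_0(\xi)\le z\},\qquad\text{so that}\qquad G(z)=F(\lambda(z)).
\]
By subadditivity and continuity, $\lambda(2z)\ge2\lambda(z)>0$ for $z>0$.

A strategy $\pi=(\theta_j,\xi_j)_{j\ge1}$ consists of stopping times $0\le\theta_1\le\theta_2\le\dots$ tending to infinity and of impulses $\xi_j\in\R^N_+$ known at time $\theta_j$. With $\sigma=(2a)^{1/2}$ and a Wiener process $W$, the state is
\[
X_t=Y_t+\sum_{\theta_j\le t}\xi_j,\qquad Y_t=x+\int_0^tb(X_s)\dif s+\int_0^t\sigma(X_s)\dif W_s,\qquad X_{0-}=x,
\]
and the cost is
\[
\mathcal H(f,\pi,x):=\E\Big[\int_0^\infty e^{-rt}f(X_t)\dif t+\sum_je^{-r\theta_j}c(\xi_j)\Big].
\]
Discounted terms are read as zero at infinite times. By ellipticity, $X$ spends no time in Lebesgue null sets. Impulses can be counted as follows. Suppose that a smooth function $\Psi\ge0$ drops by at least $\gamma>0$ at each impulse, and that $A\Psi\ge-K$ along the trajectory, with $K\geq0$. Then It\^o's formula gives
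\begin{equation}\label{eq:count}
\gamma\,\E\sum_je^{-r\theta_j}\le\Psi(x)+K/r ,
\end{equation}
and in particular the impulse times do not accumulate.

We use three classical facts about linear operators.
\begin{itemize}
\item[(F1)] Let $O$ be open, $g$ locally bounded, and $u\in C(\R^N)\cap H^1_{\rm loc}(O)$ with $Au\le g$ in $O$. For the uncontrolled diffusion, $e^{-rt}u(X_t)+\int_0^te^{-rs}g(X_s)\dif s$, stopped on leaving $O$, is a local submartingale. (This is It\^o's formula after mollification. The error vanishes by Friedrichs' lemma and the boundedness of the transition density at positive times.)
\item[(F2)] Let $f\in U_F$, and let $\psi\ge0$ be continuous or $\psi=+\infty$. There is exactly one $y=S(f,\psi)\in\mathcal X$ with $y\le\psi$, $Ay\le f$, and $Ay=f$ in $\{y<\psi\}$. It is the value of the optimal stopping problem with costs $f$ and $\psi$, and it is the largest $y\in\mathcal X$ with $y\le\psi$ and $Ay\le f$; see \cite[Chapter 3]{BL1}. In particular $0\le S(f,\psi)\le S(f,+\infty)\le CF$.
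\item[(F3)] Let $\mathcal P^+u(x)$ and $\mathcal P^-u(x)$ be the supremum and the infimum over $y\in\R^N$ of $\sum a_{ij}(y)\partial_{ij}u(x)+b(y)\cdot\nabla u(x)$. Let $u\ge0$ be continuous, with $\mathcal P^-u\le K$ and $\mathcal P^+u\ge-K$ in the viscosity sense in $B_{2\rho}(x)$, where $\rho\le1$. The Harnack inequality and the H\"older estimate of Krylov and Safonov \cite{CC,Tr} give $\operatorname{osc}_{B_{\vartheta\rho}(x)}u\le C\vartheta^\alpha(u(x)+\rho^2K)$ for $0<\vartheta\le1$. The constants $C,\alpha>0$ depend only on $N$ and the bounds on $a$ and $b$.
\end{itemize}

\subsection{Problem formulations}

Let $\Phi$ be as in \eqref{eq:intro}. We call $u\in\mathcal X$ a \emph{subsolution} for $f$ if $Au\le f$ and $u\le\Phi(u)$. By (F2), subsolutions for $f\in U_F$ satisfy $u\le CF$. If $u\ge0$ is continuous, the infimum in $\Phi(u)(x)$ is attained, and minimizers satisfy $c_0(\xi)\le u(x)$. Hence $\Phi(u)$ is continuous, and $\Phi$ is continuous under locally uniform convergence of such functions.

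\medskip\noindent{\bf Problem $(\mathrm{P_{QVI}})$}: Given $f\in U_F$, find a subsolution $u\ge0$ such that
\[
Au=f\quad\text{in}\quad\cC_u:=\{u<\Phi(u)\}.
\]
The set of solutions is denoted by $\Q(f)$. The next result goes back to Bensoussan and Lions \cite{B,BL2}. A proof in the present setting is included in section \ref{sec:feedback}.

\begin{prop}[\textsc{Bensoussan--Lions}]\label{prop:BL}
For $f\in U_F$, the set $\Q(f)$ has a smallest element $\m(f)$ and a largest element $\M(f)$. They are the limits of the iteration
\begin{equation}\label{eq:iter}
y_{n+1}=S(f,\Phi(y_n))
\end{equation}
started at $y_0=0$ and at $y_0=S(f,+\infty)$, respectively. Moreover, $\m(f)(x)=\min_\pi\mathcal H(f,\pi,x)$, every subsolution lies below $\M(f)$, and $\m(f)=\M(f)$ if $f$ is bounded.
\end{prop}

\begin{remark}
In \cite{AHR} the QVI is posed variationally in $V$; the weight adds a bounded Lipschitz drift to the operator. When the bilinear form is coercive, the elements of $\Q(f)$ are variational solutions, and each non-negative variational solution lies between the two sequences \eqref{eq:iter}. The extremal solutions are therefore the same in both formulations. Coercivity is not needed below.
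\end{remark}

The control problem of \cite{AHR}, posed over the whole class $U_F$, is the following.

\medskip\noindent{\bf Problem $(\mathbb P)$}: Given a continuous $J_1:V\times V\to\R$ and a convex continuous $J_2:H\to\R$,
\begin{equation}\label{eq:P}\tag{$\mathbb P$}
\text{minimize } J_1(\m(f),\M(f))+J_2(f)\quad\text{subject to } f\in U_F .
\end{equation}
The model objective tracks a desired value function and penalizes the spread of the solution set. With $y_d,f_d\in H$, $\beta\ge0$ and $\nu>0$, it reads
\begin{equation}\label{eq:track}
\tfrac12\|\m(f)-y_d\|_H^2+\tfrac\beta2\|\M(f)-\m(f)\|_H^2+\tfrac\nu2\|f-f_d\|_H^2 .
\end{equation}

\section{An example with polynomial running cost}\label{sec:example}

Non-uniqueness does not require irregular data. In the following example the running cost is small in a narrowing valley. Keeping the state in the valley is affordable, but every correction pushes it outwards, to places where giving up the control would be much more expensive.

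\begin{prop}\label{prop:poly}
Let $N=4$, $A=r-\Delta$, and
\[
p=x_1+x_2,\quad d=x_1-x_2,\quad y=x_3-x_4,\quad \Lambda=1+p^2,\quad P=y^2+\Lambda d^2-1 .
\]
There is $r_0\ge1$ with the following property. If $r\ge r_0$ and $j>2r$ is an integer, then for every impulse cost as in section \ref{sec:prelim} the polynomial $f=(\Lambda P^2)^j$ satisfies
\[
\m(f)\le C(1+p^4)\quad\text{and}\quad \M(f)\ge p^{2j}/C-1/r\qquad\text{on }\{d=0,\ y=1,\ p\ge0\}.
\]
In particular $\m(f)\ne\M(f)$.
\end{prop}

\begin{proof}
Start at a point with $d=0$ and $y=1$, and keep the state in $D=\{\Lambda d^2\le\frac14,\ \Lambda P^2\le1\}$ as follows. When $\Lambda d^2=\frac14$, raise the smaller of $x_1,x_2$ until $d=0$, and reset $y$ to $1$ by raising $x_3$ or $x_4$. At the other boundary points, reset $y$ to $(1-\Lambda d^2)^{1/2}$. These impulses are bounded.

Let $\Psi=\Lambda^2(1+24d^2)+\Lambda P^2$. An impulse of the first kind increases $\Lambda$ by at most $5/4$, hence $\Lambda^2$ by at most $5\Lambda$, and it removes the term $24\Lambda^2d^2=6\Lambda$. Thus $\Psi$ drops by at least $1$ at impulses of either kind. On $D$ we have $|\nabla P|^2+|\Delta P|\le C\Lambda$, so that $\Delta\Psi\le r_0\Lambda^2\le r_0\Psi$ with an absolute constant $r_0\ge1$. Since $f\le1$ on $D$, estimate \eqref{eq:count} with $K=0$ gives the bound on $\m(f)$.

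Next, choose $\chi\in C_c^\infty(\R)$ with $|\chi'|\le\frac12$ and $\chi(s)=s^2/16$ on $[-2,2]$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
v=(p^+)^{2j}+2j\,\zeta(p/p_0)\,p^{2j-2}\chi(pd).
\]
For $p\ge p_0$, the derivatives of $v$ with respect to $x_1$ and $x_2$ are $2jp^{2j-1}(1\pm\zeta\chi'+O(p^{-2}))$, uniformly in $p_0$. So for large $p_0$ the function $v$ is non-decreasing. For $p\le2p_0$, $Av$ is bounded, and for $p\ge2p_0$,
\[
Av=p^{2j}\big(r-4j\chi''(pd)+O(p^{-2})\big).
\]
If $|pd|\le2$, this is negative for large $p_0$. If $|pd|>2$, then $P\ge3$ and $f\ge p^{2j}$. Hence $Av\le C(1+f)$. The non-decreasing function $v/C-1/r$ is therefore a subsolution, and Proposition \ref{prop:BL} gives the bound on $\M(f)$.
\end{proof}

\section{Feedback strategies and QVI solutions}\label{sec:feedback}

For $u\in\Q(f)$ let $\cI_u:=\R^N\setminus\cC_u$ be the intervention set, and let $\xi_u(x)$ be a Borel choice of minimizer in $\Phi(u)(x)$. If $x\in\cI_u$ and $y=x+\xi_u(x)$, subadditivity gives $\Phi(u)(y)\ge\Phi(u)(x)-c_0(\xi_u(x))=u(y)+k$. Thus
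\begin{equation}\label{eq:target}
u(x)=c(\xi_u(x))+u(y)\qquad\text{and}\qquad y\in\cC_u .
\end{equation}
Transferring information from $y$ to $x$ is a standard device in the regularity theory of impulse control \cite{CF,GW}. We use it to obtain an estimate relative to the size of $u(x)$.

\begin{lem}[\textsc{Oscillation}]\label{lem:osc}
Let $f\in U_F$ and $u\in\Q(f)$. Then $\mathcal P^-u\le ru$ and $\mathcal P^+u\ge-F$ in the viscosity sense. For $\rho,\vartheta\in(0,1]$, with $C$ independent of $f$ and $u$,
\begin{equation}\label{eq:osc}
\operatorname*{osc}_{B_{\vartheta\rho}(x)}u\le C\vartheta^\alpha\big(u(x)+\rho^2F(x)\big).
\end{equation}
If $N=1$, then $u\in W^{2,\infty}_{\rm loc}(\R)$ and $|u'|+|u''|\le CF$.
\end{lem}

\begin{proof}
We have $Au\le F$ in $\R^N$ and $Au\ge0$ in $\cC_u$. By the weak maximum principle, both inequalities also hold in the viscosity sense. It remains to consider a smooth $\varphi$ that touches $u$ from below at a point $x\in\cI_u$. Let $\xi=\xi_u(x)$. Since $u(\cdot+\xi)\ge u-c(\xi)$ with equality at $x$, the function $\varphi(\cdot-\xi)-c(\xi)$ touches $u$ from below at $y=x+\xi\in\cC_u$. Therefore $\mathcal P^-\varphi(x)\le ru(y)\le ru(x)$. As $u\le CF$, (F3) gives \eqref{eq:osc}.

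Let $N=1$. We have $(e^{\int b/a}u')'\ge-e^{\int b/a}F/a$ and $0\le u\le CF$. Integration over unit intervals on either side of a point gives $|u'|\le CF$. The two viscosity inequalities then say that $u$ is locally semiconcave and semiconvex with constant $CF$.
\end{proof}

\begin{lem}[\textsc{Compactness}]\label{lem:compact}
Let $f_n\in U_F$ and $u_n\in\Q(f_n)$. Along a subsequence, $f_n\rightharpoonup f$ in $H$ and $u_n\to u$ locally uniformly and in $V$, where $f\in U_F$ and $u\in\Q(f)$.
\end{lem}

\begin{proof}
Lemma \ref{lem:osc} gives locally uniform convergence along a subsequence, and Caccioppoli's inequality gives $\|u_n\|_{H^1(B_1(x))}\le CF(x)$. Since $\Phi(u_n)\to\Phi(u)$ locally uniformly, $u$ is a subsolution for $f$, and each compact subset of $\cC_u$ lies in $\cC_{u_n}$ for large $n$. Hence $u\in\Q(f)$.

The non-negative measures $f_n-Au_n$ have locally bounded mass. Testing $A(u_n-u)$ with $\eta^2(u_n-u)$, for a cut-off function $\eta$, therefore gives $u_n\to u$ in $H^1_{\rm loc}$. The polynomial bound and the exponential weight then give convergence in $V$.
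\end{proof}

Each $u\in\Q(f)$ defines a feedback strategy $\pi_u$: whenever the state is at a point $x\in\cI_u$, apply $\xi_u(x)$. By (F1) and \eqref{eq:target}, the process
\begin{equation}\label{eq:mart}
e^{-rt}u(X_t)+\int_0^te^{-rs}f(X_s)\dif s+\sum_{\theta_j\le t}e^{-r\theta_j}c(\xi_j)
\end{equation}
is a non-negative local martingale up to each $\theta_j$. Since $k>0$, it follows that $\theta_j\to\infty$, and
\begin{equation}\label{eq:Hu}
\mathcal H_u(x):=\mathcal H(f,\pi_u,x)\le u(x).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:BL}]
By (F2), the first sequence \eqref{eq:iter} increases and stays below every solution, while the second decreases and stays above every subsolution. Estimate \eqref{eq:osc} holds for the iterates by induction, since at a contact point of $y_{n+1}$ the translated test function touches $y_n$. As in Lemma \ref{lem:compact}, both limits are solutions.

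By \eqref{eq:Hu}, every solution lies above the value function. If $f$ is bounded, so is each $u\in\Q(f)$. Then (F1) between impulses and $u\le\Phi(u)$ at impulses give $u\le\mathcal H(f,\pi,\cdot)$ for every $\pi$, so $u$ is the value function. For general $f$, Lemma \ref{lem:compact} applied to $\min(f,n)$ yields a solution below the value function. Hence $\m(f)$ is the value function, and its feedback strategy is optimal.
\end{proof}

For unbounded $f$ we stop the feedback strategy when it has used up a given budget. Along $\pi_u$ let
\[
Z_t:=\sum_{\theta_j\le t}c(\xi_j),\qquad\tau_z:=\inf\{t\ge0:Z_t>z\}.
\]
Then $\tau_z\to\infty$ as $z\to\infty$, and
\begin{equation}\label{eq:budget}
\int_0^\infty\E e^{-r\tau_z}\dif z=\E\sum_je^{-r\theta_j}c(\xi_j)\le u(x).
\end{equation}
By subadditivity,
\begin{equation}\label{eq:reach}
X_{t-}\ge Y_t\quad\text{and}\quad|X_{t-}-Y_t|\le\lambda(z)\qquad\text{for }t\le\tau_z .
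\end{equation}
Since $b$ and $\sigma$ are bounded, $\sup_te^{-rt/2}F(Y_t)$ is integrable, and so
\begin{equation}\label{eq:noise}
\E\big[e^{-r\tau_z}F(Y_{\tau_z})\big]\to0\qquad\text{as }z\to\infty .
\end{equation}

\begin{lem}[\textsc{Stopping at a budget}]\label{lem:stop}
Let $u\in\Q(f)$ and let $w\in C(\R^N)\cap H^1_{\rm loc}(\cC_u)$ satisfy $0\le w\le CF$. Suppose that, for a Borel function $\mathsf e\ge0$,
\[
Aw\le0\ \text{ in }\cC_u,\qquad w(y)\le w(y+\xi_u(y))+\mathsf e(y)\ \text{ for }y\in\cI_u .
\]
Then, along $\pi_u$ and for all $z>0$,
\begin{equation}\label{eq:stop}
w(x)\le\E\big[e^{-r\tau_z}w(X_{\tau_z-})\big]+\E\sum_je^{-r\theta_j}\mathsf e(X_{\theta_j-}).
\end{equation}
The hypotheses hold with $\mathsf e=0$ for $w=(v-u)^+$, whenever $v$ is a subsolution for some $g\in U_F$ and $g\le f$ a.e.\ on $\{v>u\}$.
\end{lem}

\begin{proof}
There are at most $z/k$ impulses before $\tau_z$. Apply (F1) between them, up to the time $\min(\tau_z,T)$. By \eqref{eq:reach}, $w(X_{t-})\le C(G(z)+F(Y_t))$ for $t\le\tau_z$. This bound justifies both optional stopping and the limit $T\to\infty$.

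For the last assertion, $A(v-u)\le0$ in $\cC_u\cap\{v>u\}$. Hence $A(v-u-\delta)^+\le0$ in $\cC_u$ for each $\delta>0$, and we let $\delta\to0$. On $\cI_u$ we use \eqref{eq:target} and $v\le\Phi(v)$.
\end{proof}

\section{Stability results}\label{sec:stab}

We now identify the solution set. The main step is a comparison result in which the running cost needs to be large only on the set where the comparison fails.

\begin{lem}[\textsc{Comparison}]\label{lem:comp}
Let $f,g\in U_F$, $u\in\Q(f)$, $v\in\Q(g)$, $\eps\ge0$, and $D:=\{v+\eps<u\}$. Suppose that $g\ge f$ a.e.\ on $D$, and that $g\ge\delta F$ a.e.\ on $D\setminus B_R$ for some $\delta,R>0$. Then $D=\emptyset$.
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$; constants may depend on $\eta$, $\delta$ and $R$. The function $(1-\eta)u-\eps$ is a subsolution for $f$. Hence Lemma \ref{lem:stop} applies along $\pi_v$, with $\mathsf e=0$, to $w:=((1-\eta)u-\eps-v)^+$.

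Step 1: \emph{We have $w(x)\le C(\mathcal H_v(x)+F(x^-))$ for all $x$.}

If $|x^+|\le\max(|x^-|,2R+2)$, this follows from $w\le CF$. Otherwise, every $y\in B_1(x)+\R^N_+$ satisfies $|y|\ge|x^+|-1\ge\max(R,|x|/4)$, so that
\begin{equation}\label{eq:glarge}
g\ge F(x)/C\quad\text{a.e.\ on }D\cap(B_1(x)+\R^N_+).
\end{equation}
We may assume $w(x)>0$. Apply \eqref{eq:osc} at the radius $(u(x)/(CF(x)))^{1/2}\le1$ with a small $\vartheta=\vartheta(\eta)$. This gives $\kappa_1>0$, independent of $x$, such that
\[
u\ge(1-\eta/4)\,u(x)\quad\text{on }B_\rho(x),\qquad\rho^2:=\kappa_1u(x)/F(x)\le1 .
\]
Let $t_0=\kappa_2\rho^2$. By Doob's inequality we can choose $\kappa_2=\kappa_2(\eta)$ so small that $Y$ leaves $B_\rho(x)$ by time $t_0$ with probability at most $\eta/4$, and so that $e^{rt_0}(1-\eta/2)<1-\eta/4$.

By \eqref{eq:mart}, the process
\[
\mathcal N_t:=e^{-rt}(v(X_t)+\eps)+\sum_{\theta_j\le t}e^{-r\theta_j}c(\xi_j)
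\]
is a non-negative supermartingale, and $\mathcal N_0<(1-\eta)u(x)$. It reaches $(1-\eta/2)u(x)$ with probability at most $(1-\eta)/(1-\eta/2)\le1-\eta/2$. Hence, with probability at least $\eta/4$, for all $t\le t_0$ we have $Y_t\in B_\rho(x)$ and
\[
v(X_t)+\eps+Z_t\le e^{rt_0}\mathcal N_t<(1-\eta/4)u(x)\le u(Y_t)\le u(X_t)+Z_t .
\]
The last inequality uses $u\le\Phi(u)$ and subadditivity. On this event $X$ stays in $D$ up to time $t_0$. Thus \eqref{eq:glarge} gives $\mathcal H_v(x)\ge t_0F(x)/C\ge u(x)/C\ge w(x)/C$.

Step 2. By \eqref{eq:reach}, $F((X_{\tau_z-})^-)\le F(Y_{\tau_z})$. So \eqref{eq:stop} and Step 1 give
\[
w(x)\le C\,\E\big[e^{-r\tau_z}\mathcal H_v(X_{\tau_z-})\big]+C\,\E\big[e^{-r\tau_z}F(Y_{\tau_z})\big].
\]
By the strong Markov property, the first expectation is the part of the finite cost $\mathcal H_v(x)$ that is incurred from time $\tau_z$ on. It tends to zero as $z\to\infty$, and so does the second by \eqref{eq:noise}. Thus $w=0$, and we let $\eta\to0$.
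\end{proof}

For $f\in U_F$ and $R>0$, let $U_{f,R}$ be the set of compactly supported $g\in U_F$ with $g=f$ on $B_R$. For such $g$, the value function $\m(g)$ is the only solution.

\begin{thm}[\textsc{The solution set}]\label{thm:set}
Under the assumptions of section \ref{sec:prelim}, for every $f\in U_F$,
\[
\Q(f)=\bigcap_{R>0}\overline{\{\m(g):g\in U_{f,R}\}},
\]
with closures taken in $V$. In particular, $\Q(f)$ is compact and connected in $V$.
\end{thm}

\begin{proof}
Call the closures $\mathcal K_R$. By Lemma \ref{lem:compact} they are compact, and their intersection is contained in $\Q(f)$. The set $U_{f,R}$ is convex, and $\m$ is continuous along its segments by Lemma \ref{lem:compact}. Hence the $\mathcal K_R$ form a decreasing family of compact connected sets, and their intersection is compact and connected. It remains to show that each $u\in\Q(f)$ lies in each $\mathcal K_R$.

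Fix $\eps>0$ and let $\zeta(s)=\min(1,s^+/\eps)$. For $n>R$ consider the map
\[
g\mapsto f\,\mathbf 1_{B_R}+F\,\zeta\big(u-\m(g)\big)\mathbf 1_{B_n\setminus B_R}
\]
of $\{g\in U_F:g=0\text{ outside }B_n\}$ into itself. By Lemma \ref{lem:compact} and uniqueness for bounded costs, it takes weakly convergent sequences in $H$ to strongly convergent ones. Schauder's theorem gives a fixed point $g_n\in U_{f,R}$. Let $v_n=\m(g_n)$. On $\{v_n>u\}$ we have $g_n\le f$. Since $(v_n-u)^+$ is bounded, Lemma \ref{lem:stop} with $z\to\infty$ gives $v_n\le u$.

Along a subsequence, $v_n\to v\in\mathcal K_R\cap\Q(g)$, where
\[
g=f\,\mathbf 1_{B_R}+F\,\zeta(u-v)\mathbf 1_{\R^N\setminus B_R}.
\]
On $\{v+\eps<u\}$ we have $g\ge f$, and $g=F$ on the part of this set outside $B_R$. Lemma \ref{lem:comp} now gives $u-\eps\le v\le u$. As $\eps$ is arbitrary and $\mathcal K_R$ is compact, $u\in\mathcal K_R$.
\end{proof}

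\begin{cor}[\textsc{Stability is equivalent to uniqueness}]\label{cor:stab}
For $f\in U_F$ the following are equivalent, all sequences being taken in $U_F$.
\begin{itemize}
\item[(i)] $\Q(f)$ is a singleton.
\item[(ii)] If $f_n\rightharpoonup f$ in $H$, then $\Q(f_n)\to\Q(f)$ in the Hausdorff distance of $V$.
\item[(iii)] If $f_n\to f$ in $H$, then $\m(f_n)\to\m(f)$ in $H$.
\item[(iv)] If $f_n\to f$ in $H$, then $\M(f_n)\to\M(f)$ in $H$.
\end{itemize}
\end{cor}

\begin{proof}
By Lemma \ref{lem:compact}, (i) implies the other statements. Conversely, Theorem \ref{thm:set} provides for each $u\in\Q(f)$ costs $g_n\in U_{f,n}$ with $\m(g_n)=\M(g_n)\to u$. Since $g_n\to f$ in $H$, each of (ii), (iii) and (iv) implies (i).
\end{proof}

\begin{remark}
Lemma \ref{lem:comp} with $\eps=0$ gives $\m((1-\delta)f+\delta F)\ge\M(f)$ for all $\delta\in(0,1)$; compare the $\delta$-perturbed problems in \cite{Ber}. So wherever uniqueness fails, the value function is discontinuous even for the norm $\|f/F\|_{L^\infty}$. The unweighted $L^\infty$ norm in the stability results of \cite{AHR,CW} cannot be replaced here by this weighted one.
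\end{remark}

\section{Uniqueness classes}\label{sec:unique}

We prove in turn that the Osgood condition is sufficient in every dimension, that the weaker Keller--Osserman condition is sufficient on the line, and that \eqref{eq:test} is necessary.

\begin{lem}[\textsc{Uniqueness in any dimension}]\label{lem:osgood}
If $\int_1^\infty\mathrm{d}z/G(z)=\infty$, then $\m(f)=\M(f)$ for every $f\in U_F$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:stop} with $u=\m(f)$ and $w=\M(f)-\m(f)$. By \eqref{eq:reach} and \eqref{eq:noise},
\[
w(x)\le CG(z)\,\E e^{-r\tau_z}+o(1)\qquad\text{as }z\to\infty .
\]
If $w(x)>0$, then $\E e^{-r\tau_z}\ge w(x)/(2CG(z))$ for large $z$, which contradicts \eqref{eq:budget}.
\end{proof}

On the line, $w$ builds up slope in the continuation set. The bound on $w''$ prevents this slope from being removed at once, so $w$ must also grow across the intervals that the optimal process jumps over. Dividing out this extra growth gives a better function to use in Lemma \ref{lem:stop}.

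\begin{lem}[\textsc{Uniqueness on the line}]\label{lem:line}
If $N=1$ and $\int_1^\infty\mathrm{d}z/\sqrt{zG(z)}=\infty$, then $\m(f)=\M(f)$ for every $f\in U_F$.
\end{lem}

\begin{proof}
Write $u=\m(f)$, $v=\M(f)$, $w=v-u$, $\cC=\cC_u$ and $\cI=\cI_u$. Suppose that $w\neq0$. After a translation, which changes $F$ by a bounded factor, we have $w(0)>0$. Replacing $F$ by a multiple of the comparable function $t^{-1}\int_0^tF$, we may also assume that $F$ is $C^1$ for $t>0$, with $F'(t)\le CF(t)/t$. By Lemma \ref{lem:osc}, $w\in W^{2,\infty}_{\rm loc}$ and $w+|w''|\le CF$. Moreover, $aw''+bw'\ge rw$ a.e.\ in $\cC$.

Let $\bar w(x)=\max_{[0,x]}w$ for $x\ge0$. For a large $x_0\ge1$ put
\[
\Pi(x):=\exp\int_{(x_0,x)\cap\,\cI}\frac{\bar w'}{\bar w},\qquad h:=\frac{\bar w}{\Pi},
\]
where $\Pi=1$ on $(-\infty,x_0]$. Both $\Pi$ and $h$ are non-decreasing and locally Lipschitz, and $w(0)\le h\le CF$ on $[0,\infty)$.

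Step 1: \emph{If $x_0$ is large, then $\int_{x_0}^\infty h'/F<\infty$.}

Let $O$ be the open set of those $x>x_0$ for which $w'(x)>0$ and $w<w(x)$ on $[0,x)$. Then $\bar w=w$ on $O$, and $\bar w'=h'=0$ a.e.\ on $(x_0,\infty)\setminus O$. Further, $w'$ vanishes at the right endpoint of each bounded component of $O$. On $O$ put $s=w'/w>0$, so that $s'=w''/w-s^2$. Fix $s_0\in(0,1)$ so small that $(r-bt)/a-t^2\ge s_0^2$ everywhere for $0\le t\le s_0$, and consider the bounded function
\[
\mathcal E:=\min(s,s_0)^2\,h/F .
\]
The term of $\mathcal E'$ that contains $F'$ is at least $-Csh/(xF)$.

Almost everywhere on $O\cap\cC$ we have $h'=sh$, and $s'\ge s_0^2$ where $s<s_0$. Hence $(\min(s,s_0)^2h)'\ge s_0^2h'$. It follows that $\mathcal E'\ge\frac12s_0^2h'/F$ there, if $x_0$ is large.

Almost everywhere on $O\cap\cI$ we have $h'=0$ and $\Pi'=s\Pi$, and $s'\ge-CF/w$ where $s<s_0$. Since $w\le CF$, this gives $\mathcal E'\ge-Csh/w=-C\Pi'/\Pi^2$. Altogether,
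\[
\tfrac12s_0^2\,\frac{h'}{F}\le\mathcal E'+C\frac{\Pi'}{\Pi^2}\qquad\text{a.e.\ on }O .
\]
The integral of $\mathcal E'$ over a bounded component of $O$ is non-positive. There is at most one unbounded component, and its contribution is at most $\sup\mathcal E$. Since $\int\Pi'/\Pi^2\le1$, the claim follows.

Step 2: \emph{If $x_0$ is large, then $\int_0^\infty\mathrm{d}z/h(\lambda(z))<\infty$.}

Let $\tilde w=w/\Pi$. As $\Pi$ is constant on each component of $\cC$, we have $A\tilde w\le0$ in $\cC$. Let $x\in\cI$, $y=x+\xi_u(x)$ and $\gamma=c(y-x)$. If $\Pi(y)=\Pi(x)$, then $\tilde w(x)\le\tilde w(y)$. Otherwise $y>x_0$, and we distinguish two cases.

If $x<0$, then $\tilde w(x)\le v(x)\le c(-x)+v(0)\le(1+v(0)/k)\gamma$.

If $x\ge0$, then $\bar w(y)>\bar w(x)$, so $\bar w(y)=w(t)$ for some $t\in[x,y]$. We have $v(t)\le v(y)+\gamma$, and $u(t)\ge u(x)-c(t-x)\ge u(y)$ by \eqref{eq:target}. Thus $\bar w(y)\le w(y)+\gamma$, and
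\[
\tilde w(x)\le h(x)\le h(y)\le\tilde w(y)+\gamma .
\]

Lemma \ref{lem:stop} therefore applies to $\tilde w$ with
\[
\mathsf e(x)=(1+v(0)/k)\,c(\xi_u(x))\,\mathbf 1_{\{x+\xi_u(x)>x_0\}}.
\]
Start the process at $0$. By \eqref{eq:budget} and dominated convergence, the last term in \eqref{eq:stop} is at most $w(0)/2$ for large $x_0$. By \eqref{eq:reach}, either $0\le X_{\tau_z-}\le2\lambda(z)\le\lambda(2z)$, or $|X_{\tau_z-}|\le2|Y_{\tau_z}|$. Hence $\tilde w(X_{\tau_z-})\le h(\lambda(2z))+CF(Y_{\tau_z})$. With \eqref{eq:noise} we obtain
\[
w(0)/2\le h(\lambda(2z))\,\E e^{-r\tau_z}+o(1),
\]
and the claim follows from \eqref{eq:budget}.

Step 3. By Step 2, $h$ is unbounded. For all large $j$ choose $y_j>x_0$ with $h(y_j)=2^j$, and put $z_j=c_0(y_j)$. Then $z_j\to\infty$, and $\lambda(z)\ge y_j$ if and only if $z\ge z_j$. Since $\int_{y_{j-1}}^{y_j}h'/F\ge2^{j-1}/F(y_j)$, Step 1 gives $\sum_j2^j/F(y_j)<\infty$. Since $z<z_j$ implies $h(\lambda(z))\le2^j$, Step 2 gives
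\[
\sum_j2^{-j}z_j=\int_0^\infty\sum_{j:\,z<z_j}2^{-j}\dif z\le\int_0^\infty\frac{2\dif z}{h(\lambda(z))}<\infty .
\]
Finally,
\[
\int_{z_j}^{z_{j+1}}\frac{\mathrm{d}z}{\sqrt{zG(z)}}\le2\sqrt{\frac{z_{j+1}}{F(y_j)}}\le2^{-j}z_{j+1}+\frac{2^j}{F(y_j)} .
\]
The right-hand side is summable, which contradicts the hypothesis.
\end{proof}

For the rest of this section assume that \eqref{eq:test} fails. We construct a non-decreasing subsolution that rises in widely separated slabs, together with a cheap strategy that jumps from one slab to the next and lingers in each. Put
\[
t_n:=\lambda(2^n),\qquad G_n:=\min(G(2^n),4^n),\qquad
L_n:=\begin{cases}G_n,&N\ge2,\\ (2^nG_n)^{1/2},&N=1,\end{cases}
\]
and
\[
\delta_n:=2^n/L_n,\qquad T_n:=\log(L_n/L_{n-1}),\qquad\eps_n:=2^{-n/3}.
\]
In both cases the failure of \eqref{eq:test} gives $\sum_n\delta_n<\infty$. We also have $t_{n+1}\ge2t_n>0$ and $0\le T_n\le Cn$, and $L_n\le G_n$ for large $n$.

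\begin{lem}[\textsc{One slab}]\label{lem:slab}
For all large $n$ there are a non-decreasing function $\phi_n\in W^{2,\infty}(\R^N)$ and a Borel set $\Gamma_n\subset\{t_n-2\le\ell\le\frac32t_n\}$ with the following properties, where $C$ does not depend on $n$.
\begin{itemize}
\item[(i)] $\phi_n=0$ on $\{\ell\le t_n-2\}$. On $\{\ell\ge\frac32t_n\}$, $\phi_n$ equals a constant in $[T_n,T_n+C(\eps_n+\delta_n)]$.
\item[(ii)] $|\nabla\phi_n|\le C$, $|D^2\phi_n|\le CG_n/L_n$, and $Ae^{\phi_n}\le0$ a.e.\ on $\Gamma_n$.
\item[(iii)] From each $x$ with $0\le\ell(x)\le t_n$ there are a strategy and a stopping time $\tau$ such that $\ell(X_t)\le\frac32t_n$ for $t\le\tau$, $\ell(X_\tau)\ge0$ if $\tau<\infty$, and
\[
\E e^{-r\tau}\le e^{-T_n+Cn\eps_n},\qquad\E\sum_{\theta_j\le\tau}e^{-r\theta_j}c(\xi_j)\le C2^n .
\]
\item[(iv)] If $N=1$, then $X_t\in\Gamma_n$ for $t<\tau$. If $N\ge2$, then $\E\int_0^\tau e^{-rt}\mathbf 1_{\{X_t\notin\Gamma_n\}}\dif t\le C\eps_n$, and $\phi_n(X_t)\le1$ whenever $t<\tau$ and $X_t\notin\Gamma_n$.
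\end{itemize}
\end{lem}

\begin{proof}
Write $\eps=\eps_n$.

\emph{The case $N=1$.} Let $s$ solve $as'=r-bs-as^2$ on $[t_n,\infty)$ with $s(t_n)=0$. The right-hand side is uniformly positive for small $s$ and negative for large $s$. Hence $0\le s\le C$ and $|s'|\le C$, and $s\ge1/C$ on $[t_n+1,\infty)$. Define $t_n'$ by $\int_{t_n}^{t_n'}s=T_n$; then $t_n'\le t_n+Cn$.

Let $\phi_n$ vanish to the left of $t_n$. Let $\phi_n'$ equal $s$ on $\Gamma_n:=[t_n,t_n']$, decrease affinely to $0$ on $[t_n',t_n'+\delta_n]$, and vanish afterwards. Then $Ae^{\phi_n}=0$ on $\Gamma_n$ and $|\phi_n''|\le C/\delta_n=CG_n/L_n$. This gives (i) and (ii).

The strategy jumps to $t_n$, at a cost of at most $k+2^n$. It then applies the impulse $\eps$ whenever the state is at $t_n$, until the first time $\tau$ with $X_\tau\ge t_n'$. By \eqref{eq:count} with $\Psi=e^{t_n-x}$, the expected discounted number of small impulses is at most $C/\eps$. Each of them raises $e^{\phi_n}$ by at most $C\eps^2$. It\^o's formula thus gives $e^{T_n}\E e^{-r\tau}\le1+C\eps$, and (iii) and (iv) follow.

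\emph{The case $N\ge2$.} Step 1: \emph{The function.}

The function $q^0:=(a_{11}-2a_{12}+a_{22})/r$ is Lipschitz and bounded away from zero. Let $\bar q=\sup q^0$. Mollify $q^0$ at the scale $\eps$ and subtract $K\eps$, where $K$ is a large constant, and call the result $q$. For large $n$ it satisfies
\[
q\ge\tfrac12\inf q^0,\qquad \tfrac12K\eps\le q^0-q\le2K\eps,\qquad|\nabla q|+\eps|D^2q|\le C,
\]
with $C$ independent of $K$. Let $\chi(s,q)$ be even and $4\bar q$-periodic in $s$, with
\[
\chi(0,q)=0,\qquad\partial_s\chi=\min\{s/q,\ 1,\ 2-s/\bar q\}\quad\text{for }0\le s\le2\bar q .
\]
On this interval $\partial_q\chi=-\frac12\min(s^2/q^2,1)$. So $\chi\ge0$ is bounded, together with its first and second derivatives, in the relevant range of $q$. Define
\[
\rho(x):=\eps(1+K\eps)\big(\ell(x)-t_n\big)+\eps^2\chi\Big(\frac{x_1-x_2}{\eps},q(x)\Big).
\]
Then
\begin{equation}\label{eq:drho}
\partial_i\rho=\eps\big(1+(e_1-e_2)_i\,\partial_s\chi\big)+\eps^2\big(K+\partial_q\chi\,\partial_iq\big).
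\end{equation}
For large $K$, therefore, $\rho$ is non-decreasing. Also $|\nabla\rho|\le C\eps$ and $|D^2\rho|\le C$.

Let $d(x)$ be the difference between $x_1-x_2$ and the nearest point of $4\bar q\eps\mathbb Z$, and consider the union of channels $\Sigma:=\{|d|<\eps q\}$. In $\Sigma$ the second term of $\rho$ equals $d^2/(2q)$. Hence $\cL\rho=rq^0/q+O(\eps)$ there, and the constant in the error term does not depend on $K$ once $n$ is large. We fix $K$ so large that
\begin{equation}\label{eq:clock}
r\le\cL\rho\le r+C\eps\qquad\text{in }\Sigma .
\end{equation}
Let $\varphi'$ be continuous, equal to $1$ on $[0,T_n]$, equal to $0$ outside $[-\eps,T_n+\eps]$, and affine on the two remaining intervals. Normalize by $\varphi(-\eps)=0$, and put
\[
\phi_n:=\varphi(\rho),\qquad\Gamma_n:=\Sigma\cap\{0\le\rho\le T_n\}.
\]
We have $\rho\le-\eps$ on $\{\ell\le t_n-2\}$. Since $t_n\ge2^n/C$, we have $\rho>T_n+1$ on $\{\ell\ge\frac32t_n\}$. This gives (i). Further, $|D^2\phi_n|\le C$, and \eqref{eq:clock} gives $Ae^{\phi_n}\le(r-\cL\rho)e^{\phi_n}\le0$ a.e.\ on $\Gamma_n$. This proves (ii).

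Step 2: \emph{The strategy.}

Choose $\xi\ge0$ with $|\xi|=t_n$ and $c_0(\xi)\le2^n$. The first impulse is $\vartheta\xi+\eta e_1$. Here $\vartheta\in[0,1]$ is chosen so that $\ell(x+\vartheta\xi)=t_n$, and $\eta\in[0,4\bar q\eps)$ so that $d=0$ after the impulse. Its cost is at most $C2^n$, and afterwards $0\le\rho\le C\eps^2$.

From then on, apply $\eps^2e_2$ whenever $d=\eps q$, and $\eps^2e_1$ whenever $d=-\eps q$. Such a push reduces $|d|$ by $\eps^2$ and changes $\eps q$ by $O(\eps^3)$. It thus returns the state to $\Sigma$ and lowers $d^2$ by at least $\eps^3/C$. By \eqref{eq:count} with $\Psi=d^2$, the expected discounted number of pushes is at most $C\eps^{-3}=C2^n$.

By \eqref{eq:drho}, at the point where a push is applied, the derivative of $\rho$ in the direction of the push is $O(\eps^2)$. So the push increases $\rho$ by an amount in $[0,C\eps^4]$. For a large constant $K_1$, the function $\tilde\rho=\rho+K_1\eps d^2$ therefore does not increase at pushes. In $\Sigma$ it satisfies $\cL\tilde\rho\le r+C\eps$ and $|\nabla\tilde\rho|\le C\eps$. Hence, for a large constant $K_2$,
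\[
\exp\big(-rt+(1-K_2\eps)\tilde\rho(X_t)\big)
\]
is a supermartingale. With $\tau:=\inf\{t:\rho(X_t)\ge T_n\}$ we obtain $\E e^{-r\tau}\le e^{-T_n+Cn\eps}$. Up to time $\tau$ we have $\rho\le T_n+1$, and at time $\tau$ we have $\rho\ge0$. This gives the bounds on $\ell$, and (iii) is proved.

Before $\tau$, the state is outside $\Gamma_n$ only when $\rho<0$, and then $\phi_n\le\eps$. Continue the same rule beyond $\tau$. By \eqref{eq:clock}, $\rho(X_t)\ge rt+\mathcal M_t$ for a martingale $\mathcal M$ with $\E\mathcal M_t^2\le C\eps^2t$. So $\rho(X_t)<0$ has probability at most $C\eps/\sqrt t$, and (iv) follows.
\end{proof}

\begin{lem}[\textsc{Non-uniqueness}]\label{lem:non}
If \eqref{eq:test} fails, then $\m(f)\ne\M(f)$ for some $f\in U_F$.
\end{lem}

\begin{proof}
Fix $n_0$ so large that, for $n\ge n_0$, Lemma \ref{lem:slab} applies and $\frac32t_n<t_{n+1}-2$. For $\kappa>0$ let
\[
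v:=\kappa\exp\sum_{n\ge n_0}\phi_n,\qquad f:=(Av)^+ .
\]
Consider the set $\{t_n-2\le\ell\le t_{n+1}-2\}$. Since $\eps_n+\delta_n$ is summable, on this set we have
\[
v\le C\kappa L_{n-1}e^{\phi_n}\le C\kappa L_n,\qquad|Av|\le Cv\,G_n/L_n\le C\kappa G_n\le C\kappa F .
\]
On $\{\ell\le t_{n_0}-2\}$ we have $v=\kappa$. Fix $\kappa$ so small that $f\in U_F$. Being non-decreasing, $v$ is a subsolution for $f$, so $v\le\M(f)$.

Let $p\ge n_0$ and choose $x^p$ with $\ell(x^p)=t_{p+1}$. By part (i) of Lemma \ref{lem:slab}, $v(x^p)\ge L_p/C$. Starting at $x^p$, run the strategies of that lemma for $n=p+1,p+2,\dots$ in succession. Since $\sum n\eps_n<\infty$, part (iii) shows that the expected discount factor at the start of stage $n$ is at most $CL_p/L_{n-1}$. In particular, the starting times tend to infinity.

By part (ii), $f=0$ a.e.\ on $\Gamma_n$. If $N=1$, no running cost is paid at all. If $N\ge2$, then $f\le Cv$, and by part (iv) the running cost of stage $n$, discounted to its start, has expectation at most $C\eps_nL_{n-1}$. Therefore
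\[
\m(f)(x^p)\le C\sum_{n>p}\frac{L_p}{L_{n-1}}\big(2^n+\eps_nL_{n-1}\big)\le CL_p\sum_{n>p}(\delta_{n-1}+\eps_n).
\]
For large $p$, the right-hand side is smaller than $v(x^p)\le\M(f)(x^p)$.
\end{proof}

\section{The integral test and problem \texorpdfstring{$(\mathbb P)$}{(P)}}\label{sec:control}

We first determine the relaxation of \eqref{eq:P}. The hypothesis on $J_1$ in the next theorem holds for the objective \eqref{eq:track}.

\begin{thm}[\textsc{Relaxation}]\label{thm:relax}
Let the assumptions of section \ref{sec:prelim} hold, and suppose that $J_1(y,z)\ge J_1(y,y)$ for all $y,z\in V$. Then the infimum in \eqref{eq:P} equals
\begin{equation}\label{eq:relaxed}
\min\{J_1(u,u)+J_2(f):f\in U_F,\ u\in\Q(f)\}.
\end{equation}
This minimum is attained. Each minimizer $(f,u)$ is the limit in $H\times V$ of pairs $(g_n,\m(g_n))$, where $\{g_n\}$ is a minimizing sequence for \eqref{eq:P} and each $\Q(g_n)$ is a singleton.
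\end{thm}

\begin{proof}
The minimum is attained by Lemma \ref{lem:compact} and the weak lower semicontinuity of $J_2$. The choice $u=\m(f)$ shows that it does not exceed the infimum in \eqref{eq:P}. Given $f\in U_F$ and $u\in\Q(f)$, Theorem \ref{thm:set} provides $g_n\to f$ in $H$ with $\m(g_n)=\M(g_n)\to u$ in $V$. This gives the reverse inequality and the last assertion.
\end{proof}

In particular, the infimum of \eqref{eq:track} does not depend on the weight $\beta$. Forcing the solution set to be a singleton, which is the purpose of that term in \cite{AHR}, can here be achieved at arbitrarily small cost. We can now state the main result.

\begin{thm}[\textsc{The integral test}]\label{thm:main}
Under the assumptions of section \ref{sec:prelim}, the following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{eq:test} holds.
\item[(ii)] $\Q(f)$ is a singleton for every $f\in U_F$.
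\item[(iii)] For every $f\in U_F$, the iteration \eqref{eq:iter} started at $S(f,+\infty)$ converges to the value function.
\item[(iv)] At least one of the maps $\m,\M:U_F\subset H\to H$ is continuous.
\item[(v)] Both $\m$ and $\M$ take sequences in $U_F$ that converge weakly in $H$ to sequences that converge in $V$.
\item[(vi)] Problem \eqref{eq:P} has a solution for every continuous $J_1$ and every convex continuous $J_2$.
\end{itemize}
If they fail, there are $y_d\in V$ and $f_d\in U_F$ such that \eqref{eq:track} has no minimizer in $U_F$, for any $\beta\ge0$ and $\nu>0$.
\end{thm}

\begin{proof}
Statements (i) and (ii) are equivalent by Lemmas \ref{lem:osgood}, \ref{lem:line} and \ref{lem:non}. Statements (ii) and (iii) are equivalent by Proposition \ref{prop:BL}. Corollary \ref{cor:stab} shows that (ii) implies (v) and that (iv) implies (ii). Under (v), interlacing a sequence with its weak limit $f$ shows that the limits in $V$ are $\m(f)$ and $\M(f)$. Hence (v) implies (iv), and by the direct method it also implies (vi).

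Suppose that (ii) fails at $f_d$, and let $y_d=\M(f_d)$. By Theorem \ref{thm:relax}, the infimum of \eqref{eq:track} is zero. A minimizer would satisfy $f=f_d$ and $\m(f_d)=\M(f_d)$, which is false. This proves the last assertion and shows that (vi) implies (ii).
\end{proof}

\subsection{Applications}

Let $c_0(\xi)=|\xi|^\gamma$ with $0<\gamma\le1$, and let $F(t)=C_0(1+t)^s\log^p(e+t)$ with $C_0\ge1$ and $s,p\ge0$. Then $G(z)$ is comparable to $z^{s/\gamma}\log^pz$ for large $z$. The statements of Theorem \ref{thm:main} hold for $s<\gamma$ and fail for $s>\gamma$. For $s=\gamma$ they hold if and only if
\[
p\le1\quad\text{when }N\ge2,\qquad\qquad p\le2\quad\text{when }N=1 .
\]
For the polynomial classes ($p=0$) considered in \cite{AHR}, the threshold is therefore $s\le\gamma$. With proportional impulse costs, every running cost of at most linear growth has a unique solution, while each class with $s>1$ contains a cost with a continuum of solutions. No choice of the discount rate or of the fixed cost changes this.

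\section{Conclusion}

For uniformly elliptic diffusions with bounded Lipschitz coefficients and impulses in the orthant, we have determined the doubling growth bounds on the running cost under which the impulse control QVI is always uniquely solvable. We have also identified its solution set, for each running cost, as a set of limits of value functions. As a result, uniqueness, stability of the extremal solutions, convergence of iterated optimal stopping to the value function, and solvability of the control problem are all decided by one integral test. The test concerns the class $U_F$ as a whole. Individual costs of faster growth may still have a unique solution; by Lemma \ref{lem:comp}, this is the case for every $f$ comparable to $F$.

\end{document}
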